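# How Large a Loaf? A Study on Task Topology and the Capacity of One-Layer Transformers Given a Reasoning Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning traces (RTs) appear to help on broad, shallow tasks and to hurt on narrow, deep ones. Tong, Çakar, and Pehlevan study this tradeoff on a transitive inference task with $B$ branches of depth $D$. We ask how well *any* choice of weights can do on their task. We consider a single-layer, single-head Transformer with fixed Gaussian embeddings in dimension $H$ and weights of polylogarithmic bit length. As in their theory, the model classifies after reading a correct trace.

For an MLP with biases and slightly more than linearly many units, we find the exact asymptotic optimal accuracy on polynomial-size tasks, outside polylogarithmic windows around two boundaries. It is $1$ when $BD\ll H^2$, $\Phi(\frac12\sqrt{H/D})$ when $B\ll H^2\ll BD$, and $\Phi(\sqrt{H/2}/D)$ when $B\gg H^2$. Uniform attention attains each value. Without a trace, the optimal accuracy falls from $1$ to chance at $BD\approx H^2$. The same collapse occurs *with* a trace if attention is uniform and the biases are removed. The proposed depth limit $D\approx\sqrt H$ thus binds all weights only once the number of branches reaches about $H^2$.

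## 1 Introduction

A reasoning trace puts useful facts into a model's context, but it also lengthens that context. For a model of fixed size these effects compete, and the outcome depends on the shape of the task.

Tong, Çakar, and Pehlevan [1] describe this shape by *breadth* and *depth*. They find that RT models do well on broad, shallow "boules," while direct prediction (DP) models do better on narrow, deep "baguettes." On a transitive inference (TI) task with $B$ branches of $D$ symbols, their trained models of width $H$ reach breadth $B\propto H^2$ in both formats. The attainable depth is $D\propto H$ for DP but only $D\propto\sqrt H$ for RT.

They attribute the last scaling to signal dilution: after attention averages a long trace, positive and negative examples are close in total variation. They note that this argument is exact only for freshly drawn embeddings, and suggest that it may remain accurate for a large fixed vocabulary.

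With fixed embeddings, however, a model can memorize something about its traces. We therefore ask: **for which task shapes does a trace allow an accuracy that no direct predictor of the same size can reach?**

We answer this for a one-layer, one-head model with finite-precision weights and MLP biases, reading a supplied trace. Up to logarithmic factors, there are three regimes.

1. With fewer than $H^2$ symbols, the model can store them all, and no trace is needed.
2. With more symbols but fewer than $H^2$ branches, it can store *one number per branch*. This cancels most of the noise from averaging and supports depth $H$.
3. With more than $H^2$ branches, memorization no longer helps, and the depth limit is $\sqrt H$.

The middle regime contains tasks with nearly $H^2$ branches of depth nearly $H$. There, about $H^2$ weights handle nearly $H^3$ symbols, although the dilution argument predicts chance accuracy.

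### 1.1 Related work

The closest result is [1, Proposition B.3], which bounds the advantage by $O(\sqrt H/D)$ for uniform attention and resampled embeddings. For $B\gg H^2$, we prove a sharp form of this bound for fixed embeddings and arbitrary attention. We also show that it can fail when $B\ll H^2$.

Nichani, Lee, and Bietti [2] show that one-layer Transformers with random embeddings store a number of facts nearly proportional to their parameter count. Our DP threshold follows this principle, and our attention matrix for DP is an outer-product memory of their kind. Vural et al. [3] derive tradeoffs involving context length for a retrieval task learned by gradient descent. Ravfogel et al. [4] use chain of thought to bypass a capacity bound for multi-hop recall, with embeddings constructed for the task. Our interpolating units use the hyperplane method of Baum [5]; see [6] for ReLU networks.

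The ratio $\sqrt{H/D}$ is familiar from testing whether a vector contributed to a sum, both in genomic privacy [7] and in superposition memories [8]. Those tests receive the vector and the sum separately, whereas our MLP receives only their total. The view of an attention head as a narrow channel also underlies communication lower bounds such as [9].

## 2 Transitive inference

### 2.1 Task

There are $B\ge2$ branches, each with $D\ge3$ symbols. Symbol $i$ of branch $n$ has embedding $x_i^n\sim\mathcal N(0,I_H)$. The embeddings are independent and drawn once.

To form an example, draw a uniform branch $n$, and positions $i<j$ from a distribution $\mathcal P$. With probability $1/2$ the example is positive and $n'=n$. Otherwise it is negative and $n'$ is uniform among the other branches. The two input formats of [1] are

$$\text{DP: }(x_i^{n'},x_j^n),\qquad \text{RT: }(x_i^{n'},x_j^n,x_1^n,\dots,x_{j-1}^n,x_{j+1}^n,\dots,x_D^n).$$

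We let $H\to\infty$ with $BD\le H^{O(1)}$, and write $\ell=\log H$. The notation $a\ll b$ means that $b/a$ grows faster than every power of $\ell$.

We assume both marginals of $\mathcal P$ are at most $\kappa/D$, with $\kappa\le\ell^{O(1)}$. This covers the training distributions of [1]. It also covers their test distributions when the distance cutoff is at most $D/2$.

### 2.2 Model

On an input $x_1,\dots,x_L$, the model computes

$$z=\frac{\sum_t \exp(x_t^\top Mx_L)\,x_t}{\sum_t \exp(x_t^\top Mx_L)},\qquad f=b_0+\sum_{k=1}^m r_k\,\phi(w_k\cdot z+b_k),$$

where $\phi$ is the ReLU and $H\le m\le H\log H$. It answers "yes" when $f>0$. We call a model *plain* if $M=0$ and all biases vanish. The plain model with $m=H$ is the one analyzed in [1].

Every weight is a multiple of $2^{-\lceil\ell^2\rceil}$ with magnitude at most $2^{\lceil\ell^2\rceil}$. Embeddings and activations are exact. The logarithm of the number of models is therefore $\Lambda=O(H^2\ell^3)$.

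For each input format, we study the optimal accuracy

$$\alpha=\mathbb E\,\max_f\ \mathrm{Acc}(f).$$

The expectation is over embeddings, so the weights are chosen after the embeddings are known. Chance level is $1/2$.

## 3 Results

Let $\Phi$ be the standard normal distribution function. Table 1 summarizes the results, and Appendix A contains the proofs.

**Table 1: Optimal accuracy up to $o(1)$, for $m/H\to\infty$.**

| Regime | The RT model stores | RT | DP | Plain RT |
|---|---|---|---|---|
| $BD\ll H^2$ | every symbol | $1$ | $1$ | $1$ |
| $B\ll H^2\ll BD$ | one number per branch | $\Phi(\frac12\sqrt{H/D})$ | $1/2$ | $1/2$ |
| $H^2\ll B$ | nothing | $\Phi(\sqrt{H/2}/D)$ | $1/2$ | $1/2$ |

**Theorem 3.1.** *In the setting of Section 2, suppose $m/H\to\infty$. Then*

$$\alpha_{\rm RT}=o(1)+\begin{cases}1,& BD\ll H^2,\\[2pt] \Phi\big(\tfrac12\sqrt{H/D}\big),& B\ll H^2\ll BD,\\[2pt] \Phi\big(\sqrt{H/2}\,/D\big),& H^2\ll B,\end{cases}$$

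*and uniform attention attains each value. Without the assumption $m/H\to\infty$, these expressions remain upper bounds. They become lower bounds when the arguments of $\Phi$ are divided by $3$.*

The two curves have a simple origin. Write $S_n=\sum_i x_i^n$, and let $x$ be the first token. Under uniform attention the MLP sees a multiple of $S_n+x$, and

$$\|S_n+x\|^2=\|S_n\|^2+2S_n\cdot x+\|x\|^2.$$

Membership of $x$ in the branch raises the middle term by about $2H$. The first term fluctuates by $D\sqrt{2H}$, which gives the depth limit $\sqrt H$. But this term is constant within a branch. A model that memorizes and subtracts it faces noise of only $2\sqrt{DH}$. The upper bounds show that no other use of the weights does better.

**Theorem 3.2.** *In the setting of Section 2, $\alpha_{\rm DP}\to1$ if $BD\ll H^2$, and $\alpha_{\rm DP}\to1/2$ if $BD\gg H^2$.*

Thus direct prediction is limited by the number of symbols, whatever the shape of the task. The trace adds two regions to its phase diagram.

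**Theorem 3.3.** *In the setting of Section 2, let $B=H^{\beta+o(1)}$ and $D=H^{\delta+o(1)}$. Then $\alpha_{\rm RT}\to1$ on*

$$\{\beta+\delta<2\}\ \cup\ \{\beta<2,\ \delta<1\}\ \cup\ \{\delta<1/2\},$$

*and $\alpha_{\rm RT}\to1/2$ outside the closure of this set.*

Both added regions rely on measuring a norm. A plain model sees only the direction of $z$, and it cannot make up for this by memorizing.

**Theorem 3.4.** *In the setting of Section 2, restrict to plain models.*

1. *If $BD\le H^2/7$, then with probability $1-o(1)$ some model classifies every RT example correctly.*
2. *If $BD\gg H^2$, the optimal RT accuracy tends to $1/2$.*
3. *If $D\ge H$ and $BD^2\le H^3/50$, then with probability $1-o(1)$ some model classifies every DP example correctly.*

A single parameter can decide the outcome. If $BD\gg H^2$ and $D=o(\sqrt H)$, adding only the output bias $b_0$ raises the plain model's optimal RT accuracy from $1/2+o(1)$ to $1-o(1)$ (Proposition A.2).

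**Implications for the measured scalings.** The depth scalings of [1] concern fixed $B$. At fixed breadth, their plain model can represent perfect classifiers up to depth of order $H^2$ with a trace, and at least of order $H^{3/2}$ without one. The measured exponents $1/2$ and $1$ are therefore not limits on what the final classifier can represent. This is compatible with their measurements, which describe trained networks.

## 4 Discussion

We found that a supplied trace enlarges the set of solvable TI tasks on the boule side of the diagram. Beyond depth $H$, up to logarithmic factors, it gives no asymptotic benefit. Away from the phase boundaries it never lowers the asymptotic optimal accuracy. An RT disadvantage that persists at large width must then have another source, such as training or generation.

Our constructions do not depend on $\mathcal P$, so the same weights serve short and long queries. Theorem 3.1 also supports the uniform attention observed in [1]: for the RT model with biases and $m/H\to\infty$, no attention matrix is asymptotically better.

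**Scope and limitations.** 1) We characterize the best weights and do not show that gradient descent finds them. 2) The trace is supplied. Our upper bounds extend to models that generate it correctly with probability $1-o(1)$, but our constructions do not generate it. 3) We do not resolve the windows around $B=H^2$ and $BD=H^2$, or the exact constants when $m=H$. 4) We do not give the full phase diagram for bias-free models with nonuniform attention, or for plain DP models.

## A Theoretical analysis

We first construct the models. We then reduce the upper bounds to statements about one fixed model and two random branches. Finally, we prove these statements for arbitrary attention and for plain models.

Throughout, "w.h.p." means with probability $1-o(1)$. Polynomially many centered Gaussians all lie within $\ell$ standard deviations of zero w.h.p.

### A.1 Constructions

We construct real weights of magnitude $H^{O(1)}$. Each construction tolerates an inverse-polynomial change in its logit. W.h.p. the logit is $H^{O(1)}$-Lipschitz in the weights on this range, so rounding to our grid preserves the conclusions.

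#### Storing every symbol

Following Baum [5], we cover the positive inputs by thin neighborhoods of hyperplanes.

**Proposition A.1.** *Parts 1 and 3 of Theorem 3.4 hold.*

*Proof.* By homogeneity, take the RT input to be $u=S_n+x_i^{n'}$, where $i<D$. Partition the positive inputs into at most $\lceil BD/(H-1)\rceil$ groups $J$ of size at most $H-1$. Choose a unit vector $\nu_J$ orthogonal to each group, as a function of that group alone. With $\theta=H^{-12}$, set

$$f(u)=\sum_J\phi\big(\theta|u_1|-|\nu_J\cdot u|\big)-\tfrac12\theta|u_1|.$$

Since $\phi(|s|-|t|)=\frac12(|s+t|+|s-t|)-|t|$, this is a plain model with six units per group and two more. The total is at most $H$ for large $H$.

There are at most $H^4$ distinct inputs, and w.h.p. all satisfy $H^{-5}\le|u_1|\le H^2$. Every positive input has $f\ge\theta|u_1|/2$.

For negative inputs, consider $R_n=\sum_{i<D}x_i^n-Dx_D^n$. It is uncorrelated with every positive input, and hence independent of all of them. Its covariance with a negative input $u=S_n+x_i^{n'}$ is $-I$. Therefore

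$$u=u'-\frac{R_n}{D^2+D-1},$$

where $R_n$ is independent of $(u',(\nu_J)_J)$. Given these variables, $\nu_J\cdot u$ is Gaussian with standard deviation at least $1/(2D)$. Thus $\Pr(|\nu_J\cdot u|\le H^{-10})\le H^{-8}$. By a union bound, w.h.p. every negative input has $f=-\theta|u_1|/2$.

For DP, cut each branch into between $2$ and $4D/H$ blocks of size at most $(H-1)/2$. Take as groups the embeddings in the union of any two blocks of one branch. There are at most $8BD^2/H^2$ groups, so the same formula uses at most $H$ units.

Every positive input $x_i^n+x_j^n$ is orthogonal to some $\nu_J$. For each $J$, a negative input has a summand independent of both $\nu_J$ and the other summand. There are again at most $H^4$ inputs, so the same union bound applies. ∎

#### Storing one number per branch, or nothing

We approximate the squared norm with ReLUs. For a fixed integer $K\ge1$, let

$$\psi(t)=\frac2K\sum_{k=0}^{K^2-1}\phi(|t|-k/K).$$

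This function is $2K$-Lipschitz and uses $2K^2$ units. For $g\sim\mathcal N(0,1)$, put

$$a=\mathbb E[g\psi'(g)],\qquad\sigma_0^2=\operatorname{Var}\psi(g),\qquad\sigma_1^2=\mathbb E[\psi'(g)^2].$$

**Proposition A.2.** *Let $h$ be an integer with $H/5\le h\le H$ and $2K^2h+H/2\le m$. Uniform attention attains expected RT accuracy at least*

$$\Phi\Big(\frac{a\sqrt h}{2\sigma_0D}\Big)-o(1)\quad\text{for every }B,\qquad \Phi\Big(\frac a{2\sigma_1}\sqrt{\frac hD}\Big)-o(1)\quad\text{if }B\ll H^2.$$

*For $K=1$, the first construction uses no bias except $b_0$.*

*Proof.* Write $s_n=S_n/\sqrt D$, and rescale the input to $u=s_n+x/\sqrt D$. Its coordinates are independent, with variance $1+3/D$ for a positive example and $1+1/D$ for a negative one. Define $Q(u)=\sum_{k\le h}\psi(u_k)$ and $\mu(v)=\mathbb E\psi(\sqrt v g)$. Consider the statistics

$$T_0=Q(u)-h\mu(1),\qquad T_1=Q(u)-Q(s_n).$$

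Each is a sum of $h$ i.i.d. terms, and its two class means differ by

$$\Delta=h\,[\mu(1+3/D)-\mu(1+1/D)].$$

We threshold each statistic midway between its class means.

By passing to subsequences, assume $D$ is constant or tends to infinity. If $D$ is constant, $\Delta$ has order $H$ and the standard deviations are $O(\sqrt H)$. Both accuracies then tend to $1$.

If $D\to\infty$, then $\Delta\sim ah/D$, because $\mu'(1)=a/2$. The summands of $T_0$ have variance tending to $\sigma_0^2$. The summands of $\sqrt D\,T_1$ have variance tending to $\sigma_1^2$, by dominated convergence. Their third absolute moments are bounded because $\psi$ is Lipschitz. The Berry–Esseen theorem gives the two stated accuracies. In either case, the accuracy of $T_1$ survives a perturbation of size $o(H/D+\sqrt{H/D})$.

The network computes $T_0$ directly. To approximate $T_1$, it must subtract $\sqrt H\,t_n$, where $t_n=(Q(s_n)-h\mu(1))/\sqrt H$. By Gaussian concentration, w.h.p. $|t_n|\le\ell$ for every $n$.

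Partition the branches into at most $H/2$ groups of size at most $k=\lceil3B/H\rceil\ll H$. For each group $J$, let $w_J$ be the least-norm solution of

$$w_J\cdot s_n=5\ell+t_n\qquad(n\in J).$$

W.h.p. each of these Gaussian systems has smallest singular value at least $\sqrt H/2$. Hence $\|w_J\|\le12\ell\sqrt{k/H}$. Put $\eta=12\ell^2\sqrt{k/H}$, which tends to zero.

Write $x=s_{n'}/\sqrt D+\xi$, where $\xi$ is Gaussian and independent of all branch sums. By independence, w.h.p. $|w_J\cdot\xi|\le\eta$ for all $J$, and $|w_J\cdot s_{n''}|\le\eta$ whenever $n''\notin J$. Now

$$w_J\cdot u=w_J\cdot s_n+\frac{w_J\cdot s_{n'}}D+\frac{w_J\cdot\xi}{\sqrt D}.$$

This is at least $4\ell-2\eta$ if $n\in J$. Since $D\ge3$, it is at most $2\ell+2\eta$ otherwise. Consequently,

$$T_0-\sqrt H\Big(\sum_J\phi(w_J\cdot u-3\ell)-2\ell\Big)=T_1+O\Big(\frac{\ell\sqrt H}D+\eta\sqrt{\frac HD}\Big).$$

The error is within the allowed perturbation. ∎

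As $K\to\infty$, we have $\psi'(t)\to2t$ almost everywhere, with $|\psi'(t)|\le2|t|+2$. Thus $(a,\sigma_0^2,\sigma_1^2)\to(2,2,4)$. When $m/H\to\infty$, we may take $h=H$ and any fixed $K$, which gives the two curves of Theorem 3.1.

For general $m\ge H$, take $K=1$ and $h=\lfloor H/4\rfloor$. Then $a=2\sqrt{2/\pi}$, $\sigma_0^2=4-8/\pi$, and $\sigma_1=2$. Each argument of $\Phi$ loses a factor smaller than $3$.

#### Direct prediction

For DP, we color the branches. The attention weight encodes the color of the second symbol, and the MLP compares it with the color of the first.

**Proposition A.3.** *If $BD\ll H^2$, then $\alpha_{\rm DP}\to1$.*

*Proof.* Color the branches cyclically with colors $1,\dots,C$, where $C=\lceil\ell\rceil$. At most a fraction $1/C$ of negative examples have matching colors. It therefore suffices to test equality of colors.

For a symbol $s$ of color $c$, put $\sigma_s=c/(3C)$ and $\lambda_s=\log(1/\sigma_s-1)$. Let $x'$ and $x''$ denote two disjoint blocks of $h=\lfloor H/2\rfloor$ coordinates of $x$. Define $M$ by

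$$x^\top My=h^{-2}\sum_s\lambda_s\,(x'\cdot x'_s)(x''_s\cdot y'').$$

Consider a query $(x_u,x_v)$ and its two scores, $x_u^\top Mx_v$ and $x_v^\top Mx_v$. In each score, the terms with $s\notin\{u,v\}$ are centered and uncorrelated, with variance $\lambda_s^2/h^2$. The terms with $s\in\{u,v\}$ contribute $0$ to the first score and $\lambda_v$ to the second, up to an $L^2$ error of $O(\ell/\sqrt H)$. By Chebyshev's inequality, w.h.p. the attention weight on $x_u$ is $\sigma_v+o(1/C)$.

Partition the symbols into at most $H/8+C$ single-color blocks of size at most $k=\lceil8BD/H\rceil\ll H$. Let $\sigma_J$ be the common value of $\sigma_s$ on block $J$, and let $w_J=H^{-1}\sum_{s\in J}x_s$. W.h.p., $w_J\cdot x_s=\mathbf 1[s\in J]+O(\ell\sqrt{k/H})$ for all $J$ and $s$. Hence

$$w_J\cdot z=\sigma_v\mathbf 1[u\in J]+(1-\sigma_v)\mathbf 1[v\in J]+o(1/C).$$

The function $\operatorname{tent}(t)=\phi(1-6C|t|)$ uses three units. The network

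$$f=\sum_J\big[\operatorname{tent}(w_J\cdot z-\sigma_J)+\operatorname{tent}(w_J\cdot z-1)\big]-\tfrac12$$

therefore uses at most $H$ units. If the colors differ, every tent vanishes. If they agree, one tent of the block containing $u$ equals $1-o(1)$. ∎

### A.2 Reduction to two branches

For a fixed model $f$, let $P_{n,n'}$ be the probability over $(i,j)\sim\mathcal P$ that it accepts the query $(x_i^{n'},x_j^n)$. The *advantage* $2\,\mathrm{Acc}(f)-1$ is the average of $P_{n,n}-P_{n,n'}$ over $n\ne n'$. Put $G_f=P_{1,1}-P_{1,2}$.

The next lemma separates two kinds of evidence about $G_f$. A bound on its mean suffices when branches outnumber weights. A tail bound exponential in $D$ suffices as soon as symbols outnumber weights.

**Lemma A.4.** *For any fixed subfamily of our models and any $\lambda>0$,*

$$2\alpha-1\le\frac{3\Lambda}{\lambda B}+\max_f\frac1\lambda\log\mathbb Ee^{\lambda G_f}.\tag{1}$$

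*Given $a=a_H\ge0$, either of the following implies $2\alpha-1\le a+o(1)$.*

- *(i) $B\gg H^2$, and $\mathbb EG_f\le a+o(1)$ uniformly in $f$.*
- *(ii) $BD\gg H^2$ and $D\ge\kappa\ell$. Moreover, for each $\varepsilon>0$ there is $c>0$ such that $\Pr(G_f>a+\varepsilon)\le e^{-cD/\kappa}$ for all $f$ and all large $H$.*

*Proof.* We use Hoeffding's averaging argument [10]. Let $N=\lfloor B/2\rfloor\ge B/3$. The advantage is an average, over ordered matchings of the branches, of means of $N$ independent copies of $G_f$. By convexity,

$$\mathbb Ee^{\lambda N(2\mathrm{Acc}(f)-1)}\le(\mathbb Ee^{\lambda G_f})^N.$$

Summing over at most $e^\Lambda$ models and applying Jensen's inequality gives (1).

For (i), take $\lambda=1/\ell$ and use $\log\mathbb Ee^{\lambda G_f}\le\lambda\mathbb EG_f+\lambda^2/2$. For (ii), take $\lambda=cD/\kappa$, which tends to infinity. Since $G_f\le1$, we have $\mathbb Ee^{\lambda G_f}\le2e^{\lambda(a+\varepsilon)}$. In both cases the first term of (1) vanishes. ∎

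**Proposition A.5.** *We have $2\alpha_{\rm DP}-1\le6\kappa\sqrt{\Lambda/(BD)}$.*

*Proof.* Under either label, the input is a pair of independent Gaussians, so $\mathbb EG_f=0$. Replacing one of the $2D$ embeddings changes $G_f$ by at most $3\kappa/D$. The bounded differences inequality gives $\log\mathbb Ee^{\lambda G_f}\le3\lambda^2\kappa^2/D$. Now optimize (1) over $\lambda$. ∎

### A.3 Arbitrary attention

We need three tools. Write $\Psi=2\Phi-1$, which is increasing, concave, and $1$-Lipschitz on $[0,\infty)$. Below, $(p_i)$ is a probability vector with $p_i\le\kappa/D$, so $\sum_i p_i^2\le\kappa/D$.

**Lemma A.6.** *We have $\mathrm{TV}(\mathcal N(v,I_d),\mathcal N(0,I_d))=\Psi(\|v\|/2)$. As $d\to\infty$, uniformly in $r\ge1$,*

$$\mathrm{TV}\big(\mathcal N(0,I_d),\mathcal N(0,rI_d)\big)=\Psi\big(\sqrt{d/8}\,\log r\big)+o(1).$$

*Proof.* The first identity is standard. For the second, the likelihood ratio is monotone in the norm. The distance is therefore the largest gap between the distribution functions of $X=\sqrt{d/2}\log(\chi_d^2/d)$ and $X+\sqrt{d/2}\log r$. The distribution function of $X$ converges uniformly to $\Phi$. ∎

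**Lemma A.7.** *Let $y_i$ be independent standard Gaussian vectors, and let $Y=\sum_i c_iy_i$ with $\sum_i c_i^2=1$. Given $Y$, we have $y_i\sim\mathcal N(c_iY,(1-c_i^2)I)$. For $[0,1]$-valued functions $F_i$, which may depend on $Y$,*

$$\Pr\Big(\sum_i p_i\big(F_i(y_i)-\mathbb E[F_i(y_i)\mid Y]\big)>\varepsilon+\frac\kappa D\ \Big|\ Y\Big)\le e^{-\varepsilon^2D/\kappa}.$$

*Proof.* We use the following case of [11, Theorem 1(i)]. If centered, jointly Gaussian vectors $X_i$ have covariance $T\preceq2\operatorname{diag}(T_{ii})$, then nonnegative functions $h_i$ satisfy

$$\mathbb E\prod_i h_i(X_i)\le\prod_i\big(\mathbb Eh_i(X_i)^2\big)^{1/2}.$$

The vectors $X_i=y_i-c_iY$ are independent of $Y$, with covariance $(I-cc^\top)\otimes I\preceq I$. At most one index has $c_i^2>1/2$, and dropping it costs at most $\kappa/D$. The inequality applies to the remaining indices. Together with Hoeffding's lemma, it bounds the moment generating function of their centered sum by $\exp(t^2\sum_i p_i^2/4)$. Chernoff's bound completes the proof. ∎

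**Lemma A.8.** *Let $g,g_1,\dots,g_N$ be i.i.d., and let $F(\vartheta,g,y)\in\{0,1\}$. Suppose that for each $y$, varying $\vartheta$ produces at most $H^{O(1)}$ patterns on any $N$ values of $g$. Let $\bar F=\mathbb E_yF$ for an independent $y$, and put*

$$W=\sup_\vartheta\Big|\sum_i p_i\bar F(\vartheta,g_i)-\mathbb E_g\bar F(\vartheta,g)\Big|.$$

*Then $\mathbb EW=O(\sqrt{\kappa\ell/D})$ and $\Pr(W>\mathbb EW+\varepsilon)\le e^{-2\varepsilon^2D/\kappa}$.*

*Proof.* Move the expectation over $y$ outside the supremum. Symmetrization and the maximal inequality for $H^{O(1)}$ Rademacher sums then bound the mean. Changing $g_i$ changes $W$ by at most $p_i$, which gives the tail bound. ∎

**Decomposing the attention output.** Fix an RT model. We may assume $D\ge H^{1/3}$, since otherwise both bounds below tend to $1$.

Let $p_i$ be the marginal of $i$ under $\mathcal P$. For $j<D$, the last token on branch $1$ is $x_D^1$, and the decision does not depend on $j$. Call this decision $F(x)\in\{0,1\}$, where $x$ is the first token. Since $j=D$ has probability at most $\kappa/D$,

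$$G_f=\sum_{i<D}p_i\big(F(x_i^1)-F(x_i^2)\big)+O(\kappa/D).\tag{2}$$

Condition on $x_D^1$. All the following estimates are uniform in this vector and in the model.

Write $Mx_D^1=\tau q$, where $\tau\ge0$ and $\|q\|=1$. For $i<D$, decompose $x_i^1=g_iq+y_i$ with $y_i\perp q$. With sums over $i<D$, define

$$Z=\sum e^{\tau g_i},\quad A=\sum g_ie^{\tau g_i},\quad \rho^2=\sum e^{2\tau g_i},\quad c_i=\frac{e^{\tau g_i}}\rho,\quad Y=\sum c_iy_i.$$

Then $Y$ is standard Gaussian on $q^\perp$ and independent of $(g_i)$. Let $\omega$ be the unnormalized attention weight of the last token. For a first token $x=gq+y$, the attention output is

$$z=\frac{\omega x_D^1+Aq+\rho Y+e^{\tau g}(gq+y)}{\omega+Z+e^{\tau g}}.\tag{3}$$

The scores of the branch enter only through the three numbers $\vartheta=(A,Z,\rho)$. We next show that the MLP cannot use these to recognize individual scores.

Fix $Y$, $y$, and $D-1$ values of $g$. Multiply each logit by the positive denominator in (3). All preactivations become affine in $\vartheta$, and their zero sets divide $\mathbb R^3$ into $O((mD)^3)$ faces. On each face the rescaled logits are affine, so they have $O(D^3)$ sign patterns.

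Lemma A.8 therefore applies given $Y$. Write $\bar F(g)=\mathbb E_yF(gq+y)$ and $\bar p=\mathbb E_g\bar F(g)$, where $g$ and $y$ are fresh Gaussians. We obtain

$$\Big|\sum_i p_i\bar F(g_i)-\bar p\Big|\le W,\qquad \mathbb EW=o(1),\qquad\Pr\big(W>\varepsilon+o(1)\big)\le e^{-2\varepsilon^2D/\kappa}.\tag{4}$$

Given branch $1$, the decisions $F(x_i^2)$ are independent with mean $\bar p$. It remains to compare $F(x_i^1)$ with $\bar F(g_i)$.

**Proposition A.9.** *If $B\gg H^2$, then $\alpha_{\rm RT}\le\Phi(\sqrt{H/2}/D)+o(1)$.*

*Proof.* Condition on all the $g_i$. When $g=g_i$, the output (3) depends on $(Y,y)$ only through $Y+c_iy$. This centered Gaussian has covariance $(1+3c_i^2)I$ if $y=y_i$, and $(1+c_i^2)I$ if $y$ is fresh. The logarithm of the variance ratio is at most $2c_i^2$. By Lemma A.6,

$$\mathbb E\big[F(x_i^1)-\bar F(g_i)\big]\le\mathbb E\,\Psi\big(\sqrt{H/2}\;c_i^2\big)+o(1).$$

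Exchangeability gives $\mathbb Ec_i^2=1/(D-1)$. Concavity of $\Psi$, together with (2) and (4), yields $\mathbb EG_f\le\Psi(\sqrt{H/2}/D)+o(1)$. Apply Lemma A.4(i). ∎

With fewer branches, the weights can depend on each branch sum, so averaging over $Y$ is no longer enough. We condition on $Y$ and prove a tail bound instead.

**Proposition A.10.** *If $BD\gg H^2$, then $\alpha_{\rm RT}\le\Phi(\frac12\sqrt{H/D})+o(1)$.*

*Proof.* We may assume $D\ge H^{2/3}$, since otherwise the bound tends to $1$. Given $Y$ and all the scores, $y_i\sim\mathcal N(c_iY,(1-c_i^2)I)$. By Lemma A.6, the total variation distance between this law and the standard Gaussian is at most $\eta(c_i)+o(1)$, where

$$\eta(c)=\min\big\{1,\ \Psi(c\|Y\|/2)+\sqrt H\,c^2\big\}.$$

Here we use $-\log(1-c^2)\le2c^2$ when $c^2\le1/2$. For larger $c$, we have $\eta(c)=1$.

Fix $\varepsilon>0$. Each of the following holds, up to an additive $o(1)$, outside an event of probability $O(e^{-\varepsilon^2D/(2\kappa)})$.

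1. $\sum_i p_iF(x_i^1)\le\sum_i p_i\bar F(g_i)+\sum_i p_i\eta(c_i)+\varepsilon$, by Lemma A.7.
2. $\sum_i p_i\bar F(g_i)\le\bar p+\varepsilon$, by (4).
3. $\sum_i p_iF(x_i^2)\ge\bar p-\varepsilon$, by Hoeffding's inequality.
4. $\|Y\|\le\sqrt H+\varepsilon\sqrt D$, by Gaussian concentration.
5. $\sum_i p_i\eta(c_i)\le\frac1{D-1}\sum_i\eta(c_i)+2\varepsilon$.

For item 5, apply Lemma A.8 to indicators of half-lines, once with weights $p_i$ and once with uniform weights. Integrating over level sets extends both estimates simultaneously to all nondecreasing $[0,1]$-valued functions. These include the random function $g\mapsto\eta(e^{\tau g}/\rho)$.

Since $\sum_i c_i^2=1$, concavity and Cauchy–Schwarz give

$$\frac1{D-1}\sum_i\eta(c_i)\le\Psi\Big(\frac{\|Y\|}{2\sqrt{D-1}}\Big)+\frac{\sqrt H}{D-1}.$$

Outside the exceptional events, (2) now gives $G_f\le\Psi(\frac12\sqrt{H/D})+6\varepsilon+o(1)$. Apply Lemma A.4(ii). ∎

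In both proofs, concavity of $\Psi$ explains why uniform attention is optimal. Extra weight on some tokens gains no more accuracy than it loses on the others.

### A.4 Removing the biases

To a plain model, a duplicated token looks like a fresh token with slightly less noise. We show that this difference is visible only with probability exponentially small in $D$. The argument uses the classical analyticity of the Ornstein–Uhlenbeck semigroup [12], which we verify in the form needed.

**Proposition A.11.** *Part 2 of Theorem 3.4 holds.*

*Proof.* Fix a plain model, and now let $F(u)\in\{0,1\}$ be its decision when the input tokens sum to $u$. Then $F(cu)=F(u)$ for $c>0$. Both classes have isotropic centered Gaussian sums, so $\mathbb EG_f=0$. If $D\le\kappa\ell$, then $B\gg H^2$ and Lemma A.4(i) applies. By passing to subsequences, we may therefore assume $D>\kappa\ell$.

Put $s=S_1/\sqrt D$. For a fresh standard Gaussian $\xi$, define

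$$U(t)=\mathbb E_\xi F\big(e^{-t}s+\sqrt{1-e^{-2t}}\,\xi\big).$$

Given $s$, a negative input is distributed as $\sqrt D\,s+\xi$. A positive input is distributed as $(1+1/D)\sqrt D\,s+\sqrt{1-1/D}\,\xi$. By scale invariance, their acceptance probabilities are $U(t_-)$ and $U(t_+)$, where

$$e^{2t_-}-1=\frac1D,\qquad e^{2t_+}-1=\frac{D-1}{(D+1)^2}.$$

Since $1-3/D\le D(D-1)/(D+1)^2\le1$, concavity of the logarithm gives $t_+=(1-\eta_0)t_-$ with $0\le\eta_0\le3/D$.

Let $F=\sum_dF_d$ be the Hermite decomposition, so that $U(t)=\sum_de^{-dt}F_d(s)$. For $|\eta|\le1/2$,

$$U\big((1-\eta)t_-\big)=\sum_{k\ge0}\gamma_k(s)\eta^k,\qquad \gamma_k=\sum_de^{-dt_-}\frac{(dt_-)^k}{k!}F_d.$$

The multipliers are Poisson probabilities, so $\|\gamma_k\|_2\le\|F\|_2\le1$. The identity holds in $L^2$ for each $\eta$. For almost every $s$, both sides are continuous in $\eta$, so it holds for all $|\eta|\le1/2$ simultaneously.

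Fix $0<\varepsilon<1$. Let $N=\lceil\varepsilon D\rceil$ and $R=\sum_{k>N}|\gamma_k(s)|2^{-k}$. Then $\mathbb ER\le2^{-N}$, so $\Pr(R>\varepsilon)\le2^{-\varepsilon D}/\varepsilon$.

When $R\le\varepsilon$, the polynomial $P(\eta)=\sum_{k\le N}\gamma_k(s)\eta^k$ is bounded in absolute value by $2$ on $[-1/2,1/2]$. Bernstein's inequality for polynomials gives

$$|P'(\eta)|\le\frac{2N}{\sqrt{1/4-\eta^2}}\le5N\qquad(|\eta|\le1/4).$$

Hence $|U(t_+)-U(t_-)|\le15N/D+2\varepsilon\le18\varepsilon$ for large $H$.

Finally, Lemma A.7 with $c_i=D^{-1/2}$ gives $P_{1,1}\le U(t_+)+\varepsilon+o(1)$. Hoeffding's inequality gives $P_{1,2}\ge U(t_-)-\varepsilon$. Each fails with probability at most $e^{-\varepsilon^2D/\kappa}$. Lemma A.4(ii) applies with $a=0$. ∎

### A.5 Completing the proofs

Propositions A.1 and A.2 give the lower bounds in Theorem 3.1, and Propositions A.9 and A.10 give the upper bounds. Theorem 3.2 follows from Propositions A.3 and A.5.

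For Theorem 3.3, the three regions are covered by Proposition A.1 and the two parts of Proposition A.2. Outside their closure, either $\beta>2$ and $\delta>1/2$, or $\beta+\delta>2$ and $\delta>1$. Propositions A.9 and A.10 cover these two cases.

Theorem 3.4 consists of Propositions A.1 and A.11. ∎
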